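\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\journal{}

\begin{document}
\begin{frontmatter}

\title{Strongly Sub-Feasible Directions and Hidden Convexity of Smooth Regular Nonlinear Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Methods of strongly sub-feasible directions start anywhere and never give up a satisfied constraint. Their convergence theory uses a regularity condition on the whole space and no convexity. We show that this condition is a form of hidden convexity. Throughout, the data are $C^\infty$ on $\R^n$, $n\ge2$, the feasible set is nonempty and compact, and the gradients of the vanishing constraints are linearly independent at every point. First, for $n\ne4,5$, the Mangasarian--Fromovitz form of the condition, with coercive constraint violation, holds after a positive rescaling of the constraints if and only if one diffeomorphism onto a ball makes all constraint sets convex. For $n=5$ this statement is equivalent to the smooth four-dimensional Poincar\'e conjecture. Second, with no exceptional dimensions, the constraint sets can be made convex and the objective strongly convex on the feasible set if and only if, in addition, there is exactly one KKT point and it satisfies the strong second-order sufficient conditions. Third, for a generic objective, such coordinates exist outside a null set if and only if the local minimizer is unique and every subsystem of the constraints has a connected solution set. Strict complementarity is not assumed.
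\end{abstract}
\end{frontmatter}

\section{Introduction}\label{s1}

Our subject is the inequality constrained program
\[
{\rm(NCP)}\qquad \min\ f_0(x)\quad{\rm s.t.}\quad f_j(x)\le0,\quad j\in I=\{1,\dots,m\},
\]
with $x\in\R^n$. We write $X$ for its feasible set and put
\[
g_j=\nabla f_j,\qquad \varphi=\max\{0,f_1,\dots,f_m\},\qquad I(x)=\{j\in I: f_j(x)\in\{0,\varphi(x)\}\}.
\]

Feasible SQP methods \cite{PT} need a point of $X$ to start from. Polak, Trahan and Mayne \cite{PTM} merged the search for such a point (Phase I) with the minimization (Phase II). In Jian's method of strongly sub-feasible directions \cite{J}, a constraint that holds at one iterate also holds at all later ones. Jian, Guo, Tang and Bai \cite{JGTB} combined this idea with SQP. Their algorithm accepts any initial point, and their analysis gives finite entry into $X$ and superlinear convergence without strict complementarity. Feasible direction methods with infeasible starts continue to be studied \cite{LM}.

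The freedom in the initial point comes from Assumption 2.2 of \cite{JGTB}: the vectors $g_j(x)$, $j\in I(x)$, are linearly independent at every $x\in\R^n$. We use its weaker Mangasarian--Fromovitz form, and add coercivity, which keeps the iterates bounded:
\begin{quote}
(G)\quad $\varphi(x)\to\infty$ as $|x|\to\infty$, and for each $x\in\R^n$ there is a $d$ with $g_j(x)^Td<0$ for all $j\in I(x)$.
\end{quote}
Some global condition is needed, since methods that preserve inequalities can stall at infeasible points \cite{WB}. Two questions remain: (i) which nonconvex problems does (G), or any other merit function argument for Phase I, actually cover? (ii) how much larger does the class become if a null set of initial points may be excluded?

Problems that become convex after a change of variables are an obvious source of examples. This observation lies behind invexity \cite{H,C}, which characterizes the sufficiency of the KKT conditions \cite{Ma}. It also lies behind geodesic and hidden convexity \cite{R,FHH}, where the convex structure is usually a hypothesis. Here we prove the converse: we construct the change of variables from the absence of stationary points, or only of spurious local minimizers.

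The closest earlier results are of three kinds. Morse theory for nonlinear programs \cite{JJT} relates KKT points to the homotopy type of sublevel sets. Wilson \cite{W}, Gr\"une, Sontag and Wirth \cite{GSW}, and Kvalheim and Sontag \cite{KS} study and straighten the level sets of one Lyapunov function along a flow. We borrow this use of the flow; the exceptional dimensions and the link with the Poincar\'e conjecture also occur in their work. Sun, McKinnon and Li \cite{SML} convexify functions that are monotone in every coordinate by sharply curved substitutions. Our Lemma \ref{radial} uses a related substitution, but needs monotonicity only along rays. To our knowledge, the simultaneous global convexification of the objective and all constraints obtained below is new.

Under the smoothness, compactness and transversality assumptions of Section \ref{s2}, the main results are as follows.

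$\bullet$ For $n\ne4,5$, a Phase I merit function exists if and only if all constraint sets can be made convex at once. In that case (G) holds after a positive rescaling (Theorem \ref{phase1}).

$\bullet$ For every $n\ge2$, (NCP) is a strongly convex program in other coordinates if and only if it has a Phase I merit function and a single KKT point, which satisfies the strong second-order sufficient conditions (Theorem \ref{all}).

$\bullet$ For a generic objective, almost all of $X$ splits into convex programs, one for each local minimizer. Such a splitting of almost all of $\R^n$ exists exactly when almost every point can reach $X$ along a path that keeps the satisfied constraints (Theorem \ref{almost}).

Section \ref{s2} constructs the change of variables. Sections \ref{s3} and \ref{s4} answer questions (i) and (ii). Section \ref{s5} gives examples, and Section \ref{s6} concludes.

\section{Description of the change of variables}\label{s2}

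For $x\in\R^n$ and $J\subseteq I$, let
\[
I^0(x)=\{j\in I:f_j(x)=0\},\qquad S_j=\{f_j\le0\},
\]
\[
X_J=\{f_j\le0,\ j\in J\},\qquad X_J^\circ=\{f_j<0,\ j\in J\},\qquad X^\circ=X_I^\circ .
\]
Smooth means $C^\infty$. For a vector field $v$ we write $vf=\nabla f^Tv$. The next two assumptions are in force throughout.

\begin{assumption}\label{a1}
$n\ge2$, the functions $f_0,\dots,f_m$ are smooth, and $X$ is nonempty and compact.
\end{assumption}

\begin{assumption}\label{a2}
For each $x\in\R^n$, the vectors $g_j(x)$, $j\in I^0(x)$, are linearly independent.
\end{assumption}

\begin{remark}\label{corner}
Assumption \ref{a2} follows from the assumption of \cite{JGTB}. By Sard's theorem it holds after almost every constant perturbation of the constraints. It allows the vanishing constraints to serve as local coordinates. Hence every point of $X_J$ has arbitrarily small neighborhoods that meet $X_J^\circ$ in a nonempty connected set, and each component of $X_J$ contains exactly one component of $X_J^\circ$.
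\end{remark}

\begin{definition}
A \emph{convex model} of (NCP) on an open set $U$ is a smooth diffeomorphism $\Phi$ of $U$ onto an open ball such that

(M1) $\Phi(U\cap S_j)$ is convex for every $j\in I$;

(M2) on $\Phi(U\cap X)$, the function $f_0\circ\Phi^{-1}$ has a positive definite Hessian and attains its minimum.
\end{definition}

The values of the objective are not transformed. If $U=\R^n$, then $f_0\circ\Phi^{-1}$ is strongly convex on the compact convex set $\Phi(X)$.

A direction $d$ is \emph{inward} at $x$ if $g_j(x)^Td<0$ for all $j\in I^0(x)$. It is \emph{admissible} if it is inward and, when $x\in X$, also $g_0(x)^Td<0$. Both conditions are open in $(x,d)$ and convex in $d$, so they are preserved by partitions of unity. By Gordan's theorem and Assumption \ref{a2}, the points with no admissible direction are exactly the KKT points. We denote this closed set by $\Sigma$. Trajectories of an inward field never leave $X_J$ or $X_J^\circ$.

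The first lemma turns radial monotonicity into convexity, for several functions at once.

\begin{lemma}\label{radial}
Let $F_0,\dots,F_m$ be smooth on $\R^n$, and let $Z_0,\dots,Z_m$ be closed sets. Suppose that, for each $j$,
\[
\nabla^2F_j\succ0\ \hbox{ on } Z_j\cap\{|z|\le1\},\qquad z^T\nabla F_j(z)>0\ \hbox{ on } Z_j\cap\{|z|\ge1\}.
\]
Then there is a diffeomorphism $P(z)=\rho(|z|)z/|z|$ of $\R^n$ onto an open ball, equal to the identity for $|z|\le1$, such that $\nabla^2(F_j\circ P^{-1})\succ0$ on $P(Z_j)$ for every $j$.
\end{lemma}

\begin{proof}
By compactness, there is an $\varepsilon>0$ with $\nabla^2F_j\succ0$ on $Z_j\cap\{|z|\le1+\varepsilon\}$ for all $j$. There is also a smooth nondecreasing function $A(r)\ge r$ such that, whenever $z=ru\in Z_j$ with $|u|=1$ and $r\ge1$,
\begin{equation}\label{e1}
u^T\nabla F_j(z)\ge1/A(r),\qquad |\nabla F_j(z)|\le A(r),\qquad \|\nabla^2F_j(z)\|\le A(r).
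\end{equation}
Take a smooth nondecreasing $\beta$, equal to $0$ for $r\le1$ and to $1$ for $r\ge1+\varepsilon$. Define
\[
\kappa(r)=6\beta(r)A(r)^4\exp\int_1^r6A(t)^4\,dt,\qquad \rho(r)=\exp\int_1^r\frac{dt}{t(1+\kappa(t))}.
\]
Then $\kappa'\ge6A^4\kappa$ for $r\ge1$, and $\kappa\ge6A^4$ for $r\ge1+\varepsilon$. The function $\rho$ is bounded, has positive derivative, and equals $r$ for $r\le1$. So $P$ is a diffeomorphism onto a ball.

Let $z(t)=r(t)u(t)$ be the preimage under $P$ of a line traversed at constant nonzero speed. Write $\dot z=au+b$, where $a=\dot r$ and $b=r\dot u\perp u$. The equation $\ddot\rho u+2\dot\rho\dot u+\rho\ddot u=0$ gives $\ddot\rho=\rho|\dot u|^2$ and
\[
\ddot z=(\ddot r-r|\dot u|^2)u+2(\dot r-r\dot\rho/\rho)\dot u .
\]
Differentiating $\dot r=r(1+\kappa)\dot\rho/\rho$ and substituting, we get
\begin{equation}\label{e2}
\ddot z=\Big(\frac{\kappa+r\kappa'}{r(1+\kappa)}a^2+\frac{\kappa}{r}|b|^2\Big)u+\frac{2\kappa}{r(1+\kappa)}\,ab .
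\end{equation}
Suppose $z\in Z_j$ and $r\ge1$. Since
\[
\frac{2\kappa A}{r(1+\kappa)}|a||b|\le\frac{2\kappa A^3}{1+\kappa}a^2+\frac{\kappa}{2rA}|b|^2,
\]
relations (\ref{e1}), (\ref{e2}) and $\kappa'\ge6A^4\kappa$ imply
\begin{equation}\label{e3}
\nabla F_j^T\ddot z\ge\frac{4\kappa A^3}{1+\kappa}a^2+\frac{\kappa}{2A^2}|b|^2\ge0 .
\end{equation}
We must show that $\dot z^T\nabla^2F_j\dot z+\nabla F_j^T\ddot z>0$ on $Z_j$. For $r\le1+\varepsilon$, the first term is positive and the second is nonnegative. For $r\ge1+\varepsilon$, the first term is at least $-A|\dot z|^2$, and the second is at least $2A|\dot z|^2$ by (\ref{e3}).
\end{proof}

We next find a set to play the role of the unit ball. A \emph{cap} is a compact set $K$, with smooth coordinates $z$ on a neighborhood of it in which $K$ is the closed unit ball, such that:

(K1) the center $z=0$ lies in $X^\circ$;

(K2) for some $c>0$ and each $j\in I$, either $f_j<0$ on $K$ or $\nabla_z^2e^{cf_j}\succ0$ on $K$;

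(K3) $\nabla^2_zf_0\succ0$ on $K$, the direction $-z$ is admissible on $\partial K$, and the interior of $K$ contains a local minimizer of (NCP).

By convexity, this minimizer is the only KKT point in $K$, it is the unique minimizer of $f_0$ on $X\cap K$, and
\begin{equation}\label{e4}
z^T\nabla_zf_j>0\quad\hbox{at all points of $K$ with } f_j\ge0,\quad j\in I.
\end{equation}

Let $L=f_0+\sum_{j\in I}\lambda_jf_j$. A KKT point $x^*$ with multiplier $\lambda$ satisfies the strong second-order sufficient conditions (SSOSC) if $d^T\nabla_{xx}^2L(x^*,\lambda)d>0$ for all $d\ne0$ such that $g_j(x^*)^Td=0$ whenever $\lambda_j>0$.

\begin{lemma}\label{cap}
If a KKT point $x^*$ satisfies SSOSC, then every neighborhood of $x^*$ contains a cap with minimizer $x^*$.
\end{lemma}

\begin{proof}
Evaluate all derivatives at $x^*$. By SSOSC, for large $c$,
\[
H=\nabla_{xx}^2L+c\sum_j\lambda_jg_jg_j^T\succ0.
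\]
Fix $\varepsilon>0$ with $H\succ\varepsilon(\sum_j\lambda_j){\rm Id}$. By Assumption \ref{a2}, there is a symmetric bilinear map $Q:\R^n\times\R^n\to\R^n$ with
\[
g_j^TQ=\varepsilon\,{\rm Id}-\nabla^2f_j-cg_jg_j^T,\qquad j\in I^0(x^*).
\]
Introduce local coordinates by $x=x^*+y+\frac12Q(y,y)$. At $y=0$, the Hessian of $e^{cf_j}$ is $c\varepsilon\,{\rm Id}$ for $j\in I^0(x^*)$. Since $g_0=-\sum_j\lambda_jg_j$, the Hessian of $f_0$ is $H-\varepsilon(\sum_j\lambda_j){\rm Id}$.

Choose $r,\sigma>0$ so small that, for $|y|<2r$, these Hessians dominate $\sigma\,{\rm Id}$ and the other constraints are negative. The problem is convex on this ball, so its feasible points satisfy $f_0(y)\ge f_0(0)+\sigma|y|^2/2$. Pick a strictly feasible $\bar y$ with $|\bar y|<r/2$ and $f_0(\bar y)<f_0(0)+\sigma r^2/8$, and set $z=(y-\bar y)/r$. Then (K1) and (K2) hold. A feasible point with $|z|=1$ has $|y|>r/2$, and hence a larger objective value than the center. Convexity and (\ref{e4}) give (K3).
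\end{proof}

Let $K$ be a union of disjoint caps $K_1,\dots,K_s$. A smooth field $v$ on an open set $U\supset K$ is \emph{guiding} if it equals $-z$ near each cap, it is admissible on $U\setminus K$, and each of its forward trajectories in $U$ reaches $K$.

\begin{lemma}\label{guide}
Let $v$ be guiding on $U$, and let $U_i$ be the set of points whose trajectories reach $K_i$. Then the $U_i$ are disjoint open sets, and each carries a convex model. If all conditions involving $f_0$ are deleted from the hypotheses, there is still a diffeomorphism of $U_i$ onto a ball satisfying (M1).
\end{lemma}

\begin{proof}
A trajectory that reaches a cap enters its interior and stays there. So the $U_i$ are open and disjoint. Take a smooth proper function $q:U\to[0,\infty)$ vanishing near $K$. The field $v/(1+(vq)^2)$ is complete, has the same oriented orbits as $v$, and equals $v$ near $K$. Let $\phi_t$ be its flow, and put
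\begin{equation}\label{e5}
\Theta(x)=e^tz(\phi_t(x)),\qquad x\in U_i,\quad \phi_t(x)\in K_i .
\end{equation}
This does not depend on $t$. It is a diffeomorphism of $U_i$ onto $\R^n$, with inverse $\zeta\mapsto\phi_{-t}(z^{-1}(e^{-t}\zeta))$ for large $t$. It agrees with $z$ on $K_i$ and carries the rescaled field to $-\zeta$.

Set $F_0=f_0\circ\Theta^{-1}$ and $Z_0=\Theta(U_i\cap X)$. For $j\in I$, set $F_j=(e^{cf_j}-1)\circ\Theta^{-1}$ and $Z_j=\{F_j=0\}$. The hypotheses of Lemma \ref{radial} follow from (K2), (K3) and admissibility. Let $\Phi=P\circ\Theta$.

To prove (M1), fix $j\in I$ and put $h=F_j\circ P^{-1}$. We have $h(0)<0$, and by (\ref{e4}) and admissibility the radial derivative of $h$ is positive at each zero of $h$. So $D=\{h<0\}$ is star-shaped, and hence connected. Consider the pairs $(y,y')\in D\times D$ with $[y,y']\subset D$. They form a nonempty open set. This set is also closed in $D\times D$. Indeed, $h\le0$ on a limit segment, and a zero on it would be an interior maximum along the segment at a point where $\nabla^2h\succ0$. Thus $D$ is convex, and so is its closure $\{h\le0\}$ in the ball.

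Finally, $f_0\circ\Phi^{-1}$ has a positive definite Hessian on the convex set $\Phi(U_i\cap X)$. It has a local minimizer there by (K3). This proves (M2). For the last assertion, omit $F_0$.
\end{proof}

\section{Arbitrary initial points}\label{s3}

To avoid dependence on one measure of infeasibility, we allow a general merit function. Let $\psi^\circ(x;d)$ denote Clarke's directional derivative, which is upper semicontinuous in $(x,d)$ and sublinear in $d$.

\begin{definition}
A \emph{Phase I merit function} is a coercive, locally Lipschitz function $\psi:\R^n\to\R$ such that for each $x\notin X^\circ$ there is a $d$ with
\begin{equation}\label{e6}
\psi^\circ(x;d)<0,\qquad g_j(x)^Td\le0\quad(j\in I^0(x)).
\end{equation}
\end{definition}

Put $p=\max_{j\in I}f_j$. Since $p^\circ(x;d)=\max\{g_j(x)^Td:f_j(x)=p(x)\}$, condition (G) makes $p$ such a function. More generally, if the constraints $wf_j$ satisfy (G) for some smooth $w>0$, then $wp$ is a Phase I merit function for the original constraints.

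\begin{lemma}\label{field}
If a Phase I merit function exists, then there is a smooth inward field on $\R^n$ all of whose trajectories reach $X^\circ$.
\end{lemma}

\begin{proof}
By Assumption \ref{a2}, a small change of $d$ makes all inequalities in (\ref{e6}) strict. The same $d$ then works near $x$. A partition of unity gives a smooth inward field $v$ with $\psi^\circ(x;v(x))<0$ for $x\notin X^\circ$. A trajectory from $x^0$ that avoids $X^\circ$ stays in the compact set $\{\psi\le\psi(x^0)\}\setminus X^\circ$. It then exists for all positive times, and $\psi$ decreases along it at a rate bounded away from zero. This is impossible.
\end{proof}

\begin{lemma}\label{weight}
If a diffeomorphism $\Phi$ of $\R^n$ onto a ball satisfies (M1), then the constraints $wf_j$ satisfy (G) for some smooth $w>0$.
\end{lemma}

\begin{proof}
We may take the unit ball. Let $h_j=f_j\circ\Phi^{-1}$, fix $\bar y\in\Phi(X^\circ)$, and let $E$ be the field $y-\bar y$. By convexity and Assumption \ref{a2}, $Eh_j>0$ wherever $h_j=0$. So there is a smooth $M\ge0$, vanishing near $\bar y$, such that
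\[
Eh_j+Mh_j>0\quad\hbox{on }\{h_j\ge0\},\quad j\in I.
\]
Indeed, a constant works locally, and constants can be patched by a partition of unity. The function
\[
W(y)=\exp\int_0^1M(\bar y+t(y-\bar y))\,\frac{dt}{t}
\]
satisfies $EW=MW$. Hence $E(Wh_j)>0$ on $\{h_j\ge0\}$. Thus $\max_jWh_j$ increases along rays from $\bar y$ outside $\Phi(X)$. In particular, it has a positive lower bound outside a compact neighborhood of $\Phi(X)$.

Let $b$ be the function $-\log(1-|y|^2)$ minus its linearization at $\bar y$. Then $Eb\ge0$, and $b\to\infty$ at the unit sphere. For $w=(e^bW)\circ\Phi$, the function $w\varphi$ is therefore coercive. The pullback of $-E$ strictly decreases every nonnegative $wf_j$.
\end{proof}

\begin{theorem}\label{all}
Under Assumptions \ref{a1} and \ref{a2}, the following are equivalent.

(a) (NCP) has a convex model on $\R^n$.

(b) There is exactly one KKT point, it satisfies SSOSC, and the constraints $wf_j$ satisfy (G) for some smooth $w>0$.

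(c) There is exactly one KKT point, it satisfies SSOSC, and a Phase I merit function exists.
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b). The KKT conditions and SSOSC are invariant under diffeomorphisms, so we work with $h_j=f_j\circ\Phi^{-1}$. The minimizer is a KKT point. Conversely, let $y$ be a KKT point and let $y'$ be feasible. By (M1), $\nabla h_j(y)^T(y'-y)\le0$ for each $j$ active at $y$, so $\nabla h_0(y)^T(y'-y)\ge0$. Hence $y$ is the unique minimizer. For each active $j$, (M1) also makes $\nabla^2h_j(y)$ positive semidefinite on $\nabla h_j(y)^\perp$. Together with (M2), this gives SSOSC. Lemma \ref{weight} supplies $w$.

(b)$\Rightarrow$(c) was noted above.

(c)$\Rightarrow$(a). Let $v$ be the field of Lemma \ref{field}. Say that a field $u$ \emph{lowers} $p$ at $x$ if $p^\circ(x;u(x))<0$. This is an open condition on $x$, and every inward field lowers $p$ on $\partial X$. Choose a compact neighborhood $N$ of $X$ such that $v$ lowers $p$ on $N\setminus X^\circ$. Choose $\varepsilon>0$ with $p>\varepsilon$ on $\partial N$, and let $N'=\{x\in N:p(x)\le\varepsilon\}$.

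By Lemma \ref{cap}, there is a cap $K$ in the interior of $N'$. No KKT point lies outside $K$. So a partition of unity gives a smooth field $u$ on $\R^n$ that equals $-z$ near $K$ and is admissible outside $K$. By (\ref{e4}), $u$ is inward everywhere and lowers $p$ on $(X\cup K)\setminus X^\circ$. Choose a cutoff function $\theta$, equal to $1$ near $X\cup K$ and supported in the interior of $N'$, such that $u$ lowers $p$ on $({\rm supp}\,\theta)\setminus X^\circ$. Put
\[
v'=\theta u+(1-\theta)v .
\]
This field equals $-z$ near $K$ and is admissible outside $K$. It lowers $p$ on $N\setminus X^\circ$ and equals $v$ outside $N'$.

Every trajectory of $v'$ therefore reaches $N'$. It cannot leave $N'$, and $p$ decreases at a uniform rate until it reaches $X$. It then stays in $X$. On the compact set $X\setminus{\rm int}\,K$, the objective decreases at a uniform rate, so the trajectory reaches $K$. Thus $v'$ is guiding on $\R^n$, and Lemma \ref{guide} applies.
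\end{proof}

Without any information on the objective, we can still convexify the constraints. The cap must now come from topology.

\begin{theorem}\label{phase1}
Under Assumptions \ref{a1} and \ref{a2}, consider the statements:

(a) a diffeomorphism of $\R^n$ onto a ball makes every $S_j$ convex;

(b) the constraints $wf_j$ satisfy (G) for some smooth $w>0$;

(c) a Phase I merit function exists.

\noindent Then (a)$\Rightarrow$(b)$\Rightarrow$(c), and (c) implies that every $X_J$ is contractible. For $n\ne4,5$, the three statements are equivalent. For $n=5$, each of (b) and (c) implies (a) for all constraint systems if and only if every smooth homotopy $4$-sphere is diffeomorphic to $S^4$.
\end{theorem}

\begin{proof}
We already have (a)$\Rightarrow$(b)$\Rightarrow$(c). Assume (c), and rescale the field $v$ of Lemma \ref{field} to be complete. On $X^\circ$, let $b=-\sum_{j\in I}\log(-f_j)$. Since $v$ is inward,
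\[
vb=\sum_{j\in I}\frac{vf_j}{-f_j}\to-\infty\quad\hbox{as } x\to\partial X .
\]
Fix $a$ so large that $vb\le-1$ on $\{b\ge a\}$. Then $K=\{b\le a\}\subset X^\circ$ is a compact smooth domain. Every trajectory from outside crosses $\partial K$ exactly once, transversally. The flow thus identifies $\R^n\setminus{\rm int}\,K$ with $\partial K\times[0,\infty)$. It gives a deformation retraction of $\R^n$, and of every $X_J$, onto $K$. So $K$ and all $X_J$ are contractible.

For large $t$, the homotopy equivalence $\partial K\times\{t\}\hookrightarrow\R^n\setminus{\rm int}\,K$ factors through the complement of a Euclidean ball containing $K$. Hence $\partial K$ is connected, and it is simply connected if $n\ge3$.

For $n=2,3$, it follows that $\partial K$ is a smooth sphere, and $K$ is diffeomorphic to a ball by the smooth Schoenflies and Alexander theorems. For $n\ge6$, a compact contractible smooth $n$-manifold with simply connected boundary is diffeomorphic to a ball \cite[\S9, Proposition A]{Mi}. For $n=5$, $\partial K$ is a homotopy $4$-sphere, and $K$ is diffeomorphic to a ball provided that $\partial K$ is diffeomorphic to $S^4$ \cite[\S9, Proposition C]{Mi}.

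Suppose that $K$ is diffeomorphic to a ball. Using a collar, extend the ball coordinates $z$ to a neighborhood of $K$ in $X^\circ$. Both $v$ and $-z$ decrease $|z|$ near $\partial K$. We may therefore replace $v$ by $-z$ near $K$, interpolating in a thin shell, and all trajectories still reach $K$. Conditions (K1) and (K2) hold trivially. The last assertion of Lemma \ref{guide} gives (a).

For the converse in dimension five, let $T$ be a smooth homotopy $4$-sphere. It bounds a compact contractible smooth manifold $W$ \cite{KM}. The open manifold $W\cup(T\times[0,\infty))$ is contractible and simply connected at infinity, so it is diffeomorphic to $\R^5$ \cite{St}. Let $f_1$ be the collar coordinate, extended smoothly by negative values inside $W$. This single constraint satisfies (G) and both assumptions. If (a) holds, then $T$ is the smooth boundary of a convex body, and so it is diffeomorphic to $S^4$.
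\end{proof}

\begin{remark}
In particular, let the data be smooth, $\varphi$ coercive, $X$ nonempty, and $n\ge2$, $n\ne4,5$. Then the independence assumption of \cite{JGTB} forces all constraint sets to be convex in one coordinate system. No other Phase I merit function covers a system without this property.
\end{remark}

\section{Almost all initial points}\label{s4}

We now allow saddle points, infeasible stationary points, and feasible sets of any topology. No merit function is assumed.

\begin{assumption}\label{a3}
The set $\Sigma$ has zero $(n-1)$-dimensional Hausdorff measure, and $f_0(\Sigma)$ is finite. There are finitely many local minimizers $x^1,\dots,x^s$, and each satisfies SSOSC.
\end{assumption}

\begin{remark}
This assumption is generic. After almost every linear perturbation of $f_0$, Sard's theorem makes all KKT points nondegenerate (see \cite{SR,JJT}). Then $\Sigma$ is finite and every local minimizer satisfies SSOSC.
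\end{remark}

Fix disjoint caps $K_i$ with minimizers $x^i$, and let $K$ be their union. Let $G=(\R^n\setminus\Sigma)\cup K$, which is open. Denote by $\mathcal V$ the set of smooth fields on $G$ that equal $-z$ near each cap and are admissible outside $K$. A partition of unity shows that $\mathcal V\ne\emptyset$. For $v\in\mathcal V$, let $U(v)$ be the open set of points whose trajectories reach $K$, and put
\[
\Omega=\bigcup_{v\in\mathcal V}U(v).
\]
The field $v$ is guiding on $U(v)$. With $\Theta$ as in (\ref{e5}), the function $r_v=|\Theta|$ has compact sublevel sets that exhaust $U(v)$. Outside $K$, it is smooth and $vr_v<0$.

Different points of $\Omega$ may need different fields, and an average of two fields can create new traps. The next two lemmas show that one field nevertheless serves almost all of $\Omega$. The construction is in the spirit of patchy feedback \cite{AB}, but the resulting field is smooth. Let $\gamma$ be the standard Gaussian measure.

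\begin{lemma}\label{blend}
Let $v,w\in\mathcal V$, and let $E$ be the set of points whose forward $w$-trajectories meet $U(v)$. Then

(i) $E\subseteq\Omega$;

(ii) for each compact $C\subset U(v)$ and each $\varepsilon>0$, there is a $v'\in\mathcal V$ with $v'=v$ on $C$, $C\subset U(v')$ and $\gamma(E\setminus U(v'))<\varepsilon$.
\end{lemma}

\begin{proof}
Write $r=r_v$, and let $C_a=\{r\le a\}$ for $a>1$. Let $E_a$ consist of $\{r<a\}$ and of the points outside $C_a$ whose $w$-trajectories reach $C_a$ with $wr<0$ at the first contact. By transversality, $\{(x,a):x\in E_a\}$ is open, and the time of first contact is continuous on $E_a\setminus C_a$.

\textbf{Step A.} Let $Q\subset E_a\setminus C_a$ be compact. We find $v'\in\mathcal V$ with $v'=v$ on $C_a$ and $C_a\cup Q\subset U(v')$.

Take a smooth $\theta:\R\to[0,1]$, equal to $1$ on $(-\infty,a]$ and to $0$ on $[a+\delta,\infty)$. Put $v'=\theta(r)v+(1-\theta(r))w$ on $U(v)$, and $v'=w$ elsewhere. Since $C_{a+\delta}$ is compact, $v'\in\mathcal V$. Also $C_a\subset U(v')$.

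The $w$-arcs from $Q$ up to their first contacts with $C_a$ form a compact set $\Gamma$. On a fixed compact neighborhood $O$ of $\Gamma\cap C_a$, we have $vr\le-\eta$ and $wr\le-\eta$ for some $\eta>0$. So $v'r\le-\eta$ on $O$, and $|v'|$ is bounded there independently of $\delta$. As $\delta\to0$, the sets $\Gamma\cap C_{a+\delta}$ shrink to $\Gamma\cap C_a$. A $v'$-trajectory from $Q$ follows $\Gamma$ until it reaches $C_{a+\delta}$. For small $\delta$, it then reaches $C_a$ within time $\delta/\eta$, before it can leave $O$.

\textbf{Step B.} Fix $x\in E$, and apply Sard's theorem to $r$ along the part of its $w$-trajectory in $U(v)\setminus K$. It follows that $x\in E_a$ for almost all sufficiently large $a$. Step A then gives (i). By Fubini's theorem and dominated convergence,
\[
\int_k^{k+1}\gamma(E\setminus E_a)\,da\to0\qquad(k\to\infty).
\]
Choose $a$ with $C\subset C_a$ and $\gamma(E\setminus E_a)<\varepsilon/2$. Step A, applied to a compact subset of $E_a\setminus C_a$ that omits measure less than $\varepsilon/2$, gives (ii).
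\end{proof}

\begin{lemma}\label{exhaust}
There is a guiding field on an open set $U$ such that $\Omega\setminus U$ is a null set.
\end{lemma}

\begin{proof}
Cover $\Omega$ by countably many sets $U(w_k)$, listing each field infinitely often. Start with any $v_1\in\mathcal V$ and $D_1=\{r_{v_1}\le2\}$. Given $v_k$ and a compact $D_k\subset U(v_k)$, apply Lemma \ref{blend}(ii) to $v_k$ and $w_k$. Here $U(w_k)\subseteq E$. We obtain $v_{k+1}$, equal to $v_k$ on $D_k$, and a sublevel set $D_{k+1}$ of $r_{v_{k+1}}$ such that
\[
D_k\subset{\rm int}\,D_{k+1},\qquad \gamma(U(w_k)\setminus D_{k+1})<1/k .
\]
On the open set $U=\bigcup_kD_k$, the fields $v_k|_{D_k}$ define one smooth field. It is guiding, because trajectories from $D_k$ stay in $D_k$ and reach $K$. Each $U(w_k)\setminus U$ is null.
\end{proof}

To determine $\Omega$, we use the following consequence of Lemma \ref{blend}(i).
\begin{quote}
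$(*)$\quad If a smooth embedded compact arc has admissible velocity everywhere and ends in $\Omega$, then it starts in $\Omega$.
\end{quote}
Indeed, we may assume that it starts outside $K$. Since $\Omega$ is a neighborhood of $K$, we may shorten the arc so that it avoids $K$. Its velocity extends to an admissible field near the arc and then, by a cutoff, to a field $w\in\mathcal V$.

\begin{lemma}\label{feasible}
Under Assumption \ref{a3}, the set $Y=X^\circ\setminus\Sigma$ is contained in $\Omega$.
\end{lemma}

\begin{proof}
Suppose not, and let $\ell=\inf\{f_0(x):x\in Y\setminus\Omega\}$. Points of $Y$ with $f_0<\ell$ lie in $\Omega$. By $(*)$, so do those with $f_0=\ell$. Choose $\ell'>\ell$ such that $(\ell,\ell']$ contains no point of $f_0(\Sigma)$. We obtain a contradiction by showing that every component $Q$ of $X^\circ\cap\{\ell<f_0<\ell'\}$ lies in $\Omega$.

Take a smooth admissible field near $X\setminus\Sigma$, scaled so that $f_0$ decreases at unit rate, and let $\phi_t$ be its flow. By compactness of $X$, a trajectory from $x\in Q$ exists and stays in $Q$ for $0\le t<f_0(x)-\ell$.

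\textbf{Step A.} Some $y\in Q$ satisfies $\phi_t(y)\in\Omega$ for $0\le t<f_0(y)-\ell$.

Suppose first that $\partial Q$ contains a point $\bar y\in Y$ with $f_0(\bar y)=\ell$. Then $\bar y\in\Omega$. Since $g_0(\bar y)\ne0$, the set $Q$ coincides with $\{f_0>\ell\}$ near $\bar y$. Take $y=\phi_{-\delta}(\bar y)$ for small $\delta>0$.

Suppose now that there is no such point. By following the flow, we find $\bar x\in\overline Q$ with $f_0(\bar x)=\ell$. Choose an open neighborhood $N$ of $\bar x$ on which $f_0<\ell'$ and for which $N\cap X^\circ$ is connected. A closed set of zero $(n-1)$-dimensional measure does not disconnect a connected open set, so $N\cap Y$ is connected. It meets $Q$ and avoids $\partial Q$, and hence lies in $Q$. By density, $f_0\ge\ell$ on $N\cap X$. Thus $\bar x$ is a local minimizer $x^i$. A descending trajectory from a point $y\in Q$ close to $x^i$ cannot reach $\partial K_i$, so it stays in $K_i\subset\Omega$.

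\textbf{Step B.} Let $x\in Q$, and join it to $y$ by a path in $Q$. Choose $\ell''>\ell$ below all values of $f_0$ on the path, and push the path along the flow to the level $\ell''$. Its new endpoints $x'$ and $y'$ lie in one component of the manifold $Q\cap\{f_0=\ell''\}$, and $y'\in\Omega$.

If $x'\ne y'$, join them by a smooth arc $\alpha:[0,1]\to Q\cap\{f_0=\ell''\}$. Along $t\mapsto\phi_{\eta t}(\alpha(t))$ we have $f_0=\ell''-\eta t$. For small $\eta>0$, this curve is therefore an embedded admissible arc, and it ends in $\Omega$. By $(*)$, $x'\in\Omega$. A second use of $(*)$ gives $x\in\Omega$.
\end{proof}

A continuous path $x(t)$ is \emph{strongly sub-feasible} if the set $\{j\in I:f_j(x(t))\le0\}$ is nondecreasing in $t$.

\begin{theorem}\label{almost}
Let Assumptions \ref{a1}, \ref{a2} and \ref{a3} hold. Then there are disjoint open sets $U_i\ni x^i$, $i=1,\dots,s$, each carrying a convex model, that cover $X$ up to a null set. Moreover, the following are equivalent.

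(a) Up to a null set, $\R^n$ is a disjoint union of open sets that carry convex models.

(b) From almost every point, some strongly sub-feasible path leads to $X$.

(c) For every $J\subseteq I$, each component of $X_J$ meets $X$.

\noindent Every decomposition as in (a) has exactly $s$ members.
\end{theorem}

\begin{proof}
The first assertion follows from Lemmas \ref{feasible}, \ref{exhaust} and \ref{guide}, since $X\setminus Y$ is null.

(a)$\Rightarrow$(b). In a convex model, the segment to a feasible point is strongly sub-feasible.

(b)$\Rightarrow$(c). Each component of $X_J$ has positive measure, and a strongly sub-feasible path that starts in it stays in it.

(c)$\Rightarrow$(a). Call a component of $\{x:I^0(x)=\emptyset\}$ a cell. The cells cover almost all of $\R^n$. By Lemmas \ref{exhaust} and \ref{guide}, it suffices to show $O\setminus\Sigma\subseteq\Omega$ for every cell $O$. We use downward induction on the size of the set $J$ of constraints satisfied on $O$. Lemma \ref{feasible} covers $J=I$.

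Let $J\ne I$. Every direction is admissible in the connected open set $O$, so by $(*)$ we need only show that $O$ meets $\Omega$. By (c) and Remark \ref{corner}, the component of $X_J^\circ$ containing $O$ also contains strictly feasible points. It therefore contains a point of $\partial O$. Near this point, use the vanishing constraints as coordinates. They do not belong to $J$, and $O$ is locally the set where they are all positive. Hence $\partial O$ contains a piece of hypersurface on which exactly one constraint, not in $J$, vanishes. By Assumption \ref{a3}, this piece has a point $\bar x\notin\Sigma$. A short segment through $\bar x$ in an admissible direction avoids $\Sigma$, and it leads from $O$ to a cell with one more satisfied constraint. The induction hypothesis and $(*)$ show that $O$ meets $\Omega$.

Finally, consider a decomposition as in (a). The unique minimizer of each model is one of the $x^i$, and disjoint members have different minimizers. Conversely, the feasible points of $K_i$ whose objective value is below all values on $X\cap\partial K_i$ form a set of positive measure. So one of them lies in a member. In the model of that member, the segment from this point to the minimizer is feasible and does not increase $f_0$. Its preimage stays in $K_i$, and hence ends at $x^i$.
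\end{proof}

\begin{corollary}\label{one}
Under the assumptions of Theorem \ref{almost}, (NCP) has a convex model on an open set of full measure in $\R^n$ if and only if it has exactly one local minimizer and every $X_J$ is connected.
\end{corollary}

\begin{proof}
Each component of $X$ contains a local minimizer. So if $s=1$, then $X$ is connected, and condition (c) says that every $X_J$ is connected.
\end{proof}

\section{Examples}\label{s5}

The first two examples come from \cite{HS} and are among the test problems of \cite{JGTB}.

\textbf{Example 1} (Problem 29). Minimize $-x_1x_2x_3$ subject to $x_1^2+2x_2^2+4x_3^2\le48$. The KKT set consists of the feasible parts of the three axes and the four points $(\pm4,\pm2\sqrt2,\pm2)$ with positive product. Only these four points are local minimizers, and they satisfy SSOSC. By Theorem \ref{almost}, $\R^3$ splits, up to a null set, into exactly four convex programs.

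\textbf{Example 2} (Problem 31). The constraints are $x_1x_2\ge1$ and bounds on all variables, including $x_2\ge1$. The component of $\{x_1x_2\ge1\}$ with $x_2<0$ misses $X$. So no strongly sub-feasible path from it becomes feasible. By Theorem \ref{phase1}, no Phase I merit function exists. Since $\varphi$ is coercive, the independence assumption of \cite{JGTB} fails for this problem.

\textbf{Example 3.} Contractibility of all $X_J$ does not suffice in Theorem \ref{phase1}. In $\R^3$, let $S_1$ be the unit ball. Take an arc that enters $S_1$ radially, ties a trefoil knot inside, and leaves radially. Let $S_2$ be a thin smooth tube around it, with rounded ends. Then $S_1$, $S_2$ and $X$ are homeomorphic to balls. The fundamental group of $S_1\setminus S_2$ is the trefoil group, which is not free. If both sets were convex, radial projection from an interior point of $X$ would be a homotopy equivalence of $S_1\setminus S_2$ with an open subset of the $2$-sphere, whose fundamental group is free. So no Phase I merit function exists. Still, Theorem \ref{almost}(a) holds for a generic objective.

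\textbf{Example 4.} The ball in the definition of a convex model cannot be replaced by $\R^n$. In the plane, take
\[
f_0=|x|^2,\qquad f_1=|x|^2-1,\qquad f_2=x_1^3-3x_1x_2^2-8 .
\]
Condition (G) holds with $d=-x$, and Theorem \ref{all} applies. But the complement of $S_2$ has three components, while the complement of a closed convex set in $\R^2$ has at most two.

\section{Concluding remarks}\label{s6}

For smooth programs with a compact feasible set and transversal constraints, we have characterized hidden convexity by the conditions that make strongly sub-feasible descent possible. On the whole space, the conditions are a Phase I merit function and a unique KKT point satisfying SSOSC. Outside a null set, and for a generic objective, they are the connectedness of the sets $X_J$ and the uniqueness of the local minimizer.

The results have three limits. They concern directions and continuous paths, so they do not exclude a lucky discrete step between components of some $X_J$. They give no bound on the distortion of $\Phi$, and hence no complexity bound. Finally, the implication (c)$\Rightarrow$(a) of Theorem \ref{phase1} is left open for $n=4$, and for $n=5$ it depends on the smooth Poincar\'e conjecture.

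\begin{thebibliography}{99}
\bibitem{PT} E.R. Panier, A.L. Tits, A superlinearly convergent feasible method for the solution of inequality constrained optimization problems, SIAM J. Control Optim. 25 (1987) 934--950.
\bibitem{PTM} E. Polak, R. Trahan, D.Q. Mayne, Combined phase I--phase II methods of feasible directions, Math. Program. 17 (1979) 61--73.
\bibitem{J} J.-B. Jian, Strong combined Phase I--Phase II methods of sub-feasible directions, Mathematics in Economics 12 (1995) 64--70 (in Chinese).
\bibitem{JGTB} J.-B. Jian, C.-H. Guo, C.-M. Tang, Y.-Q. Bai, A new superlinearly convergent algorithm of combining QP subproblem with system of linear equations for nonlinear optimization, arXiv preprint, 2012.
\bibitem{LM} D. Li, J. Milz, A feasible-direction-type method for nonconvex optimization with infeasible starts, arXiv:2610.38842, 2026.
\bibitem{WB} A. W\"achter, L.T. Biegler, Failure of global convergence for a class of interior point methods for nonlinear programming, Math. Program. 88 (2000) 565--574.
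\bibitem{H} M.A. Hanson, On sufficiency of the Kuhn--Tucker conditions, J. Math. Anal. Appl. 80 (1981) 545--550.
\bibitem{C} B.D. Craven, Invex functions and constrained local minima, Bull. Austral. Math. Soc. 24 (1981) 357--366.
\bibitem{Ma} D.H. Martin, The essence of invexity, J. Optim. Theory Appl. 47 (1985) 65--76.
\bibitem{R} T. Rapcs\'ak, Smooth Nonlinear Optimization in $R^n$, Kluwer, 1997.
\bibitem{FHH} I. Fatkhullin, N. He, Y. Hu, Stochastic optimization under hidden convexity, arXiv:2401.00108.
\bibitem{JJT} H.Th. Jongen, P. Jonker, F. Twilt, Nonlinear Optimization in Finite Dimensions, Kluwer, 2000.
\bibitem{W} F.W. Wilson, The structure of the level surfaces of a Lyapunov function, J. Differential Equations 3 (1967) 323--329.
\bibitem{GSW} L. Gr\"une, E.D. Sontag, F.R. Wirth, Asymptotic stability equals exponential stability, and ISS equals finite energy gain---if you twist your eyes, Systems Control Lett. 38 (1999) 127--134.
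\bibitem{KS} M.D. Kvalheim, E.D. Sontag, Global linearization of asymptotically stable systems without hyperbolicity, arXiv preprint, 2025.
\bibitem{SML} X.L. Sun, K.I.M. McKinnon, D. Li, A convexification method for a class of global optimization problems with applications to reliability optimization, J. Global Optim. 21 (2001) 185--199.
\bibitem{Mi} J. Milnor, Lectures on the $h$-Cobordism Theorem, Princeton University Press, 1965.
\bibitem{KM} M. Kervaire, J. Milnor, Groups of homotopy spheres I, Ann. of Math. 77 (1963) 504--537.
\bibitem{St} J. Stallings, The piecewise-linear structure of Euclidean space, Proc. Cambridge Philos. Soc. 58 (1962) 481--488.
\bibitem{SR} J.E. Spingarn, R.T. Rockafellar, The generic nature of optimality conditions in nonlinear programming, Math. Oper. Res. 4 (1979) 425--430.
\bibitem{AB} F. Ancona, A. Bressan, Patchy vector fields and asymptotic stabilization, ESAIM Control Optim. Calc. Var. 4 (1999) 445--471.
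\bibitem{HS} W. Hock, K. Schittkowski, Test Examples for Nonlinear Programming Codes, Springer, 1981.
\end{thebibliography}
\end{document}
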